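# Networks of Inaccurate Spiking Neurons: Analog Computation to Arbitrary Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which Lipschitz functions a network of spiking neurons can compute when none of its components is accurate. Every postsynaptic potential may be replaced by an unknown continuous function within a small fixed distance of the intended one, provided that it has finite duration and increases strictly on a short part of its rising phase. Inputs and outputs are interspike intervals from a small fixed range. In the absence of noise, one finite recurrent network computes a Lipschitz function to arbitrary accuracy under all such distortions if and only if the function is computable and homogeneous of degree one.

If the slopes on that part of the rising phase are bounded above and below, the same characterization holds for polynomial time. In that case, with timing jitter $\delta$ and one reference interval, a fixed network simulates any given feedforward sigmoidal net with rational weights with error $\delta\log^{O(1)}(1/\delta)$. In contrast, clocked recurrent nets of sigmoidal and threshold gates compute no continuous function other than the constants under the corresponding distortions.

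## 1 Definitions and Motivations

Maass [12] distinguished three generations of neural network models, built from threshold gates, sigmoidal gates and spiking neurons, and showed that for some functions the third generation needs far fewer units. Behind these bounds lies a more basic question: what is gained by representing a number as a *time difference* instead of an *amplitude*? We give an answer that concerns accuracy rather than size.

One expects an analog computation to be only as accurate as the parts that perform it. The constructions in [10], [11], [12] obtain weighted sums from linear segments of postsynaptic potentials and from prescribed weights and delays. The arithmetic on interspike intervals in [7] also uses prescribed dynamics and parameters. Physical neurons meet such requirements only roughly. On the chip studied in [14], for example, the middle 60% of the membrane time constants still ranged from 10.6 to 12.0 msec after calibration.

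One property, however, survives every fabrication error: a neuron at rest responds in the same way whenever it receives the same input. A chain of such neurons delays two spikes by the same unknown amount, and so copies the interval between them *exactly*. We show that this invariance suffices for general analog computation. A network can build a ruler from its own unknown components, measure its input, and lay off the result. The one thing it cannot detect is that all its components run slow by a common factor. Apart from computability, this turns out to be the only obstruction (Theorem 1). With noise, the attainable accuracy is set by the jitter, essentially independently of the static errors (Theorem 2). Clocked nets from the first two generations have no such ability (Theorem 3).

The closest earlier results concern analog-to-digital conversion. The encoders in [4], [5] reach exponential accuracy with imperfect comparators and, in [5], imperfect multipliers. The time encoding in [8] can be decoded without knowing a threshold. These schemes retain exact linear operations such as addition or integration, whereas no linearity is assumed here. We borrow from circuit design the ideas of sending different signals through the same elements [15] and of self-calibration [9]. Storing data in circulating spikes and gating them by inhibition go back to [10], and storing a stack in a real number to work such as [16]. Persistent noise rules out unbounded memory in bounded analog systems ([2], [13]). For general perturbations of dynamical systems we refer to [1], [3].

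We use the model of [12], with response functions of finite duration as in [10]. The unit of time is chosen so that these durations are short. A *pulse* is a continuous function $\varepsilon:\mathbf R\to[0,1]$ with compact support in $(-\frac1{20},\frac1{20})$ that takes the value 1 exactly at 0 and increases strictly on some interval ending at 0. Triangular pulses (type B in [12]) and smooth pulses are both allowed. We fix two arbitrary pulses $\varepsilon^+,\varepsilon^-$. We also fix a *threshold function* $\Theta\ge1$ that equals $\infty$ on some interval $(0,2\tau]$ and equals 1 on $[\frac1{40},\infty)$.

A *spiking neuron network* (SNN) is a finite directed graph, possibly with cycles. Each synapse has a sign, a weight $w>0$ and a delay $\Delta\ge\frac1{10}$. A presynaptic spike at time $s$ adds $\pm w\,\varepsilon^\pm(t-s-\Delta)$ to the potential of the receiving neuron. A neuron fires as soon as its potential is at least $\Theta(t-t')$, where $t'$ is its last firing time (initially $-\infty$).

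Fix $\omega\in(0,\tau/4)$ so small that both pulses increase strictly on $[-\omega,0]$ and $\varepsilon^-\ge\frac12$ on $[-3\omega,3\omega]$. Then fix $\rho\in(0,\omega/4)$ so small that $\varepsilon^+<\varepsilon^+(-3\rho)$ outside $(-\omega,\omega)$. Put $I=[-3\rho,-\rho]$.

An *$\eta$-copy* of an SNN arises by the following replacements, made independently at all synapses and neurons.

- Each pulse is replaced by any continuous function $\ge0$ that differs from it by at most $\eta$, vanishes outside $[-\frac1{20},\frac1{20}]$, and increases strictly on $I$.
- Each threshold function is replaced by any function $\ge1-\eta$ that equals $\infty$ on $(0,\tau]$ and has a constant value in $[1-\eta,1+\eta]$ on $[\frac1{20},\infty)$.

Small errors in weights, delays and time constants are special cases. A copy is *$\Lambda$-regular* if the difference quotients of its pulses on $I$ lie in $[1/\Lambda,\Lambda]$.

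The input $x=(x_1,\dots,x_d)$ is given by $d+1$ spikes of one input neuron, starting at time 0, with consecutive intervals $x_1,\dots,x_d$. It ranges over a *box* $X\subseteq[1,1+\gamma]^d$, that is, a product of closed intervals with rational endpoints, some of which may be single points. An SNN *computes $f$ with tolerance $\eta$* if, in every $\eta$-copy and for every $x\in X$, the output neuron fires at times $s_1<s_2<\cdots$ with

$$|(s_{2n}-s_{2n-1})-f(x)|\le2^{-n}\qquad\text{for all }n\ge1 .$$

It does so *in polynomial time* if in addition, for each $\Lambda$, a polynomial in $n$ bounds $s_{2n}$ in all $\Lambda$-regular $\eta$-copies. Input and output are measured in true time, so the user need not know which copy is running.

A Lipschitz function $f$ is *computable* if an algorithm finds $f(x)$ within $2^{-n}$ for rational $x\in X$. Time and space are measured in terms of $n$ plus the length of $x$ (see [6]). We call $f$ *homogeneous* if $f(\lambda x)=\lambda f(x)$ whenever $x,\lambda x\in X$.

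## 2 Simulation and Separation Results

**Theorem 1** *There are $\gamma,\eta>0$, depending only on $\varepsilon^+,\varepsilon^-,\Theta$ and $d$, such that the following holds for every box $X\subseteq[1,1+\gamma]^d$ and every Lipschitz function $f:X\to[1,1+\gamma]$.*

*a) If $f$ is homogeneous and computable, then some SNN computes $f$ with tolerance $\eta$. If moreover $f$ is computable in polynomial time, then some SNN does so in polynomial time.*

*b) If an SNN computes $f$ with any positive tolerance, then $f$ is homogeneous and computable. If it does so in polynomial time, then $f$ is computable in polynomial time.*

Thus $\sqrt{x_1x_2}$ and $x_1x_2/x_3$ can be computed on suitable boxes. On a box of the form $\{1\}\times X'$ homogeneity is vacuous. Hence a single reference interval makes *every* computable Lipschitz function with values in $[1,1+\gamma]$ available.

The proof occupies Sections 2.1 to 2.3. We fix $\gamma=1/(4K)$, where the integer $K$ is so large that $(3d+100)\gamma\le\rho/8$.

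### 2.1 Exact Operations on Firing Times

We describe synapses as *edges* with a *length* $\ell\ge\frac14$. A spike sent at time $s$ is *due* at time $s+\ell$. In our networks the spikes due at a neuron come in *volleys*. Each volley lies in an interval of length $2\omega$, and distinct volleys are at least $\frac14$ apart. Every volley therefore finds the neuron at rest, and the response does not depend on the past.

**Lemma 1** *There are three kinds of neurons with the following property. For each $\zeta>0$ and all sufficiently small $\eta$, they respond to a volley in every $\eta$-copy as follows.*

*a) A **relay** may have any number of incoming edges. If the volley is a single excitatory spike, due at time $x$, the relay fires once, at time $x+c_e$. The constant $c_e$ depends only on the edge, and $|c_e|\le\zeta$. If the volley contains an inhibitory spike and at most one excitatory spike, the relay is silent.*

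*b) An **averaging neuron** has two incoming edges. If their spikes are due at $x,y$ with $|x-y|\le\rho/2$, it fires once, at a time $\Phi(x,y)$. The function $\Phi$ increases strictly in each argument, $\Phi(x+s,y+s)=\Phi(x,y)+s$, and $|\Phi(0,0)|\le\zeta$. In a $\Lambda$-regular copy its difference quotients in each argument lie in $[\kappa,1-\kappa]$, where $\kappa=1/(1+\Lambda^2)$.*

*c) A **comparator** has two incoming edges. If their spikes are due at $x,y$ with $|x-y|\le\rho/2$, it fires if and only if $x-y\le c_0$, for a constant with $|c_0|\le\zeta$. In that case it fires once, within $\rho/2$ of $x$.*

**Proof:** Put $\alpha=\varepsilon^+(-2\rho)$. An edge of length $\ell$ has delay $\ell+2\rho$ unless stated otherwise.

a) Give excitatory edges the weight $1/\alpha$. The undistorted potential $\varepsilon^+(t-x-2\rho)/\alpha$ first reaches 1 at $t=x$ and increases strictly there. Hence the first crossing in a copy occurs at $x+c_e$, where $c_e\to0$ uniformly as $\eta\to0$. Outside the window $|t-x-2\rho|<\omega$ the potential is below $1-\eta$. This window is shorter than $\tau$, so there is only one spike. Give inhibitory edges the weight $4/\alpha$. An inhibitory spike of the same volley then subtracts at least $(2-4\eta)/\alpha$ throughout the window, which exceeds the excitation.

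b) Use two excitatory edges of weight $1/(2\alpha)$. On
$$J=[\min(x,y)-\rho/2,\ \max(x,y)+\rho/2]$$
the arguments of both pulses lie in $I$, so the potential increases strictly. Up to the left end of $J$ both undistorted pulses are at most $\varepsilon^+(-5\rho/2)<\alpha$. At its right end both are at least $\varepsilon^+(-3\rho/2)>\alpha$. For small $\eta$ the neuron therefore fires at the unique $t\in J$ with
$$\varepsilon_1(t-x-2\rho)+\varepsilon_2(t-y-2\rho)=2\alpha\theta ,$$
where $\varepsilon_1,\varepsilon_2$ are its distorted pulses and $\theta$ is its resting threshold. After time $\max(x,y)+2\rho+\omega$ the potential is below $1-\eta$, so refractoriness prevents a second spike.

Monotonicity and translation invariance follow from the equation, and $\Phi(0,0)\to0$ as in a). A difference quotient of $\Phi$ has the form $p_1/(p_1+p_2)$, where $p_1,p_2$ are difference quotients of the two pulses on $I$. This gives the last claim.

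c) Choose $\alpha'<1$ with $\varepsilon^+<\alpha'$ outside $(-\rho/2,\rho/2)$. The edge for $x$ is excitatory, with weight $1/\alpha'$ and delay $\ell$. The edge for $y$ is inhibitory, with weight $w$. Firing is possible only for $|t-x|\le\rho/2$, and there the argument of the inhibitory pulse lies in $I$. The maximum of the potential over this window is therefore a continuous, strictly decreasing function $\mu$ of $x-y$. By the intermediate value theorem we can choose $w$ so that $\mu(0)=1$ without distortion. The claim follows because the distortion changes $\mu$ by $O(\eta)$. ∎

We use these neurons to implement a *timing machine*. It has a finite program and real registers $z_0,\dots,z_k$, where $k>d$. Only differences between registers matter. Initially $z_i-z_{i-1}=x_i-L$ for $1\le i\le d$, and the remaining registers equal $z_0$. Register $z_0$ is never assigned, and $z_k$ is reserved for the implementation. The instructions are:

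- $z_j\leftarrow m(z_a,z_b)$;
- $z_j\leftarrow z_j+D$, and $z_j\leftarrow z_j+E$;
- branch according to whether $z_a-z_b\le c$;
- output the interval $L+z_b-z_a$.

The program does not know $L,D,E,c$ or $m$. It may rely only on the following facts.

**(T1)** $L,D,E,c$ are within $\gamma/2$ of $1-\gamma,\ 4\gamma,\ \gamma,\ 0$ respectively, and $L=KD-E$ holds exactly.

**(T2)** $m(a,b)$ is defined for $|a-b|\le\rho/4$ and increases strictly in each argument. Also $m(a,a)=a$ and $m(a+s,b+s)=m(a,b)+s$.

**(T3)** In the $\Lambda$-regular case, $\kappa s\le m(0,s)\le(1-\kappa)s$ for $0<s\le\rho/4$.

By (T2), $m$ is 1-Lipschitz in the maximum norm, and the first instruction includes exact copying.

We treat noise at the same time. *Jitter $\delta$* means that an adversary may displace the arrival of each spike at each synapse by up to $\delta$. A timing machine has *blur $\beta$* if its registers are exact, but a test may be answered arbitrarily when $|z_a-z_b-c|\le\beta$, and an output may be wrong by $\beta$.

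**Lemma 2** *For each $k$ there are $\eta,C>0$ such that every program has an SNN with the following property. Each $\eta$-copy executes the program, in bounded time per instruction, for some $L,D,E,c,m$ satisfying (T1)–(T3), as long as the registers stay within $\rho/8$ of each other. With jitter $\delta$ the first $T$ instructions are executed with blur $CT\delta$, provided that $CT\delta\le\gamma$.*

**Proof:** All data pass through one relay, the *hub*. A *gate* is a relay that the hub excites through an edge of length $\frac14$. It passes every spike of the hub for which it is not inhibited. A *loop* is a gate with an excitatory edge back to the hub. In a given copy each passage through a loop takes the same time. We denote the loop and this true time by the same letter.

There are two short loops $L,L'$ of nominal lengths $1-\gamma$ and $1+3\gamma$, and long loops $A_0,\dots,A_k,B_0,\dots,B_k,W$. Two further gates feed an averaging neuron, which excites the hub. Their edges are chosen so that, nominally, hub spikes at times $t$ and $t+1-\gamma$ are due at the averaging neuron simultaneously. We call this detour $M$ and measure its length from $t$. Two more gates feed a comparator in the same way. Another gate is the output neuron.

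The nominal lengths of the $A_j$, the $B_j$ and $M$ are distinct numbers of the form $3^iu$, where $i\ge0$ and $u=10(K+d)$. The nominal length of $W$ is ten times their sum. Put $A=\sum_jA_j$, $B=\sum_jB_j$, and
$$D=L'-L,\qquad E=KL'-(K+1)L=KD-L .$$

*Routing.* The network works in cycles. At the start of a cycle, register $j$ is represented by a hub spike at time $z_j+A_j$. A cycle performs simultaneously for all $j$ an assignment
$$z_j\leftarrow m(z_{a(j)},z_{b(j)})+s(j),\qquad s(j)\in\{0,D,E\}.$$
A register is retained by taking $a(j)=b(j)=j$ and $s(j)=0$. For each $j$, with $a=a(j)$ and $b=b(j)$, we use the following routes.

1. The spike of register $a$ passes $B_j$ and then all $A_l$ with $l\ne a$. The spike of register $b$ passes $L$, then $B_j$, and then all $A_l$ with $l\ne b$. They reach the hub at times
$$z_a+A+B_j\qquad\text{and}\qquad z_b+L+A+B_j . \tag{1}$$
2. These two spikes enter $M$. By Lemma 1 the hub fires at time $m(z_a,z_b)+A+B_j+M$. Here $M$ is a constant and $m(a,b)=\Phi(a+c_1,b+c_2)-\Phi(c_1,c_2)$, with constants $c_1,c_2=O(\zeta)$ that do not depend on $j$.
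3. The result passes $A_j$ and then all $B_l$ with $l\ne j$.
4. If $s(j)=0$, it passes $L$ exactly $K+1$ times. If $s(j)=D$, one of these passages is replaced by $L'$. If $s(j)=E$, it passes $L'$ exactly $K$ times instead.
5. It passes $W$.

The final spike occurs at time
$$m(z_a,z_b)+s(j)+A_j+\big[A+B+M+(K+1)L+W\big].$$
The bracket is unknown, but it is the same for all registers. Hence the assignment is exact.

For $j=k$ the two spikes (1) are also sent to the comparator, which then tests $z_a-z_b\le c$ for a constant $c=O(\zeta)$. For an output instruction both are also passed by the output neuron. Since they use the same edge, the resulting interval is exactly $L+z_b-z_a$.

*Absence of collisions.* Consider the *timetable* of a cycle, obtained by using nominal lengths and setting all $z_j=0$. Each hub spike before step 5 occurs at an integer multiple of $u$ plus a remainder in $[0,u/2]$. The ternary digits of the integer count the occurrences of the $A_l$, the $B_l$ and $M$ in its firing time, since no count exceeds 2.

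A spike without any $B_l$ is an initial register spike or its image under $L$, and it is shared by all routes that use it. For any other spike, $j$ is identified by its single $B_j$ up to the end of step 2, and by its repeated $A_j$ afterwards. In step 1 the remainder distinguishes the two operands. Successive spikes on one route are a full loop apart. Thus distinct hub spikes in the timetable are at least $1-\gamma$ apart.

*Control.* For every program line $q$ and bit $\varphi$ there is a relay $S_{q,\varphi}$. Its firing means that line $q$ has just been executed and that the comparator returned $\varphi$. This determines the next line $q'$ and its timetable. Exactly one of these relays fires at the start of a cycle, at time $z_0+O(\zeta)$. It inhibits each gate at each time at which the timetable has a hub spike that this gate must not pass. Each such inhibitory spike is delivered by a relay of its own.

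One additional gate passes the spike of register 0 as it enters $W$, and excites all control relays at the start of the next cycle. The following inhibitory spikes are due at that same time.

- The previously active control relay inhibits, again through separate relays, all $S_{q'',\varphi}$ with $q''\ne q'$.
- The comparator inhibits all $S_{q'',0}$.
- A relay that is excited by the active control relay and inhibited by the comparator inhibits all $S_{q'',1}$.

So exactly the correct control relay fires. Its firing time is determined by register 0, so the control does not drift away from the data.

*Input.* The input neuron excites a start relay, and also the hub through an edge that is longer by $u$. The start relay fires on the first input spike, blocks its own response to the other $d$, and controls one preliminary cycle. In this cycle the input spike at time $t_i$, $0\le i\le d$, passes $A_i$, then $d-i$ times $L$, and then $W$. For $j>d$ the spike at $t_0$ also passes $A_j$, then $d$ times $L$, and then $W$. These routes do not collide, for the same reason as before. They give $z_i=t_i-iL+\text{const}$ for $i\le d$, as required. The start relay also inhibits all control relays except the one that begins the program.

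*Errors.* By induction over time, every spike deviates from its timetable, anchored at the current $z_0$, by at most $\rho/8+O(\zeta)$. The spike of the comparator may deviate by a further $\rho/2$. The constants depend on $k$ and $K$, but not on the program or the number of cycles. For small $\zeta$ all volleys therefore satisfy the hypotheses of Lemma 1, and (T1)–(T3) hold.

With jitter, compare the actual register spikes with those of a noise-free run that executes the same sequence of instructions. Each route has boundedly many edges and $\Phi$ is 1-Lipschitz in the maximum norm. So the discrepancy grows by $O(\delta)$ per cycle. While it is at most $\gamma$, the hypotheses of Lemma 1 remain satisfied. Relative to the noise-free registers, tests and outputs then have blur $O(T\delta)$. ∎

### 2.2 Storage of Digital Data

The usual encoding of a stack in a real number needs push and pop maps that are exact inverses. A timing machine has no such pair. We therefore define the content of a stack by the procedure that reads it, and we write by searching.

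**Lemma 3** *A timing machine can maintain a binary stack with $O(1)$ registers, all in $[z_0,z_0+3D]$. In the $\Lambda$-regular case, as long as the height is at most $s\ge1$, each operation takes $O(s^2)$ instructions and is correct with any blur $\beta<D\kappa^{2s+3}/4$.*

**Proof:** Put $z_0=0$. We assign a *cell* to each binary word. The empty word has the cell $[D,2D]$. If $v$ has the cell $[a,b]$, then $v0$ has $[a,m(a,b)]$ and $v1$ has $[m(a,b),b]$.

Under repeated subdivision by $m$ the length of an interval tends to 0. Indeed, a length $l$ is replaced by at most $\max(m(0,l),\,l-m(0,l))$, which is continuous in $l$ and smaller than $l$ for $l>0$.

A triple of registers $(a,b,r)$ is *read* as follows. If $m(a,b)-r\le c$, return 1 and set $a\leftarrow m(a,b)$. Otherwise return 0 and set $b\leftarrow m(a,b)$. Repeated reading of $(D,2D,r)$ thus follows the cells that contain $r+c$.

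The stack $b_1\cdots b_s$ is represented by a triple whose reading begins with the code $1b_1\cdots1b_s0$. The top is inspected on a scratch copy, and it is popped by reading two bits.

To push, or to create the empty stack, let $v$ be the new code. The program can generate $v$ repeatedly from scratch copies of the old triple. It searches for a new $r$ by bisection, starting with $[r_-,r_+]=[0,3D]$. In each round it sets $r=m(r_-,r_+)$ and compares the reading of $(D,2D,r)$ with the word $v01$. If all bits agree, it accepts $(D,2D,r)$. If the first wrong bit is a 0, it sets $r_-\leftarrow r$. If it is a 1, it sets $r_+\leftarrow r$.

Let $\nu>0$ be the smallest length of a cell of depth $|v|+2$, and assume $\beta<\nu/4$. Define $r^*\in(0,3D)$ by letting $r^*+c$ be the midpoint of the cell of $v01$. A wrong 0 at a division point $p$ implies
$$r+c\le p+\beta<p+\nu/2\le r^*+c ,$$
and symmetrically a wrong 1 implies $r>r^*$. So $r^*$ stays in $[r_-,r_+]$. Every $r$ within $\nu/4$ of $r^*$ is accepted, and hence the search ends.

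For an accepted $r$, the point $r+c$ is within $\beta$ of the cell of $v01$. That cell has distance at least $\nu$ from both ends of the cell of $v$. Since $\nu-\beta>\beta$, every later reading begins with $v$.

Without blur this argument applies to every $m$. In the regular case $\nu\ge D\kappa^{2s+3}$, and each round shrinks $[r_-,r_+]$ by a factor of at most $1-\kappa$. So there are $O(s)$ rounds of $O(s)$ instructions. ∎

Two stacks simulate a Turing machine. From now on a program may therefore perform arbitrary digital computations while its other registers are held unchanged.

### 2.3 Computation of Functions with Analog Input and Output

The digits read in Lemma 3 refer to an unknown, nonuniform scale. The next lemma gives access to the true linear scale of time.

**Lemma 4** *Given $N\ge1$, a timing machine with stacks can do the following, in each case with error at most $(2N+2)2^{-N}$ in units of $D$.*

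*a) Compute an $N$-bit value for $(z_b-z_a)/D$, provided that $0\le z_b-z_a\le D$.*

*b) Add $sD$ to a register, for a given $N$-bit number $s\in[0,1)$.*

*It uses $O(1)$ working registers, which lie at most $20D$ above $z_0$ or one of the given registers. In the $\Lambda$-regular case it uses $N^{O(1)}$ instructions and $O(N)$ bits of storage. It is then correct with any blur $\beta\le\kappa2^{-N}D/21$ that the stacks tolerate.*

**Proof:** Define $D_0=D$ and $D_{i+1}=m(0,D_i)$. These numbers decrease to 0. The machine can add $D_i$ *exactly* to any register $z$: it sets $y\leftarrow z+D$, repeats $y\leftarrow m(z,y)$ exactly $i$ times, and copies $y$ to $z$. By translation invariance the amount added does not depend on $z$.

Fix $q\ge1$ for the moment, and assume $\beta\le D_q$. A *combination* is a number $\sum_{i\le q}k_iD_i$ with integers $k_i\ge0$, stored digitally by its coefficients. Any combination can be added exactly to any register. Thus we have unlimited copies of some unknown weights, and a balance with an unknown bias.

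*Greedy approximation.* Suppose that $v\ge0$, and that we can test "$w\le v$" for combinations $w$, correctly whenever $|w-v|>e_0$. Start with $w=0$. For $i=0,\dots,q$, add $D_i$ to $w$ as long as the test affirms $w+D_i\le v$. After stage $i$ we have
$$v-D_i-e_0\le w\le v+e_0 . \tag{2}$$
Hence $k_i\le(D_{i-1}+2e_0)/D_i$ for $i\ge1$. In all applications $e_0\le3D_q$ and $v=O(D)$, so in the regular case all coefficients are bounded.

*Removing the bias.* Apply this to $v=c+D$, using the machine test $(z_0+w)-(z_0+D)\le c$. We obtain a combination $c^*$ within $D_q+\beta$ of $c+D$. For registers $y,y'$, the machine test
$$(y+c^*)-(y'+D)\le c$$
now decides "$y\le y'$" correctly whenever $|y-y'|>e$, where $e=3D_q$. All further comparisons are made in this way.

*Making a binary scale.* Put $h_0=D$. Let $h_{j+1}$ be the greedy approximation to $h_j/2$, obtained with the test "$2w\le h_j$". This test is available because $2w$ is again a combination. By (2), $|h_{j+1}-h_j/2|\le D_q+e/2\le e$. Therefore
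$$|h_j-2^{-j}D|\le2e\qquad\text{for all }j. \tag{3}$$

*Choosing $q$.* The machine tries $q=1,2,\dots$ until it affirms "$12D_q\le h_N$". By (3) this happens at the latest when $7e<2^{-N}D$. When it happens, $4e\le2^{-N}D+3e$, so that
$$e\le2^{-N}D . \tag{4}$$
Thus the machine certifies its own accuracy without knowing $m$.

In the regular case $q=O(N)$. A rejected value $q$ satisfies $21D_q\ge2^{-N}D$. By induction and (T3), every value that is tried satisfies $D_q\ge\kappa2^{-N}D/21\ge\beta$, as assumed.

*Conversion.* For b), add those $h_j$ for which the $j$-th binary digit of $s$ is 1. By (3) the error is at most $2Ne$.

For a), put $v=z_b-z_a$ and $y\leftarrow z_a$. For $j=1,\dots,N$, test "$y+h_j\le z_b$". If the answer is yes, add $h_j$ to $y$ and record the digit 1, and otherwise record 0. Let $s_j$ be the number formed by the first $j$ digits. By (3), the $j$-th test decides "$(s_{j-1}+2^{-j})D\le v$" up to an error $e'=(2N+1)e$. By induction
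$$s_jD-e'\le v\le(s_j+2^{-j})D+e' .$$
Both error bounds now follow from (4).

The $h_j$ are generated in the order in which they are used, so only $O(1)$ combinations are stored at a time. This gives the bounds on time and storage. By (2) and (3), no length entering a comparison exceeds $12D$. Adding $c^*\le3D$ and the auxiliary shift by $D$ leaves all offsets below $20D$. ∎

**Proof of Theorem 1:** a) Write $X=\prod_i[l_i,u_i]$. For a positive vector $\xi$ put $\mu=\min_i\xi_i/l_i$ and
$$F(\xi)=\mu\, f\big(\min(\xi_1/\mu,u_1),\dots,\min(\xi_d/\mu,u_d)\big).$$
The function $F$ is Lipschitz on $[K-1,K+1]^d$, and it can be evaluated with one call to $f$ and elementary arithmetic. Homogeneity gives $F(x/D)=f(x)/D$ for $x\in X$.

The program keeps $z_0,\dots,z_d$ unchanged and works in stages $n=1,2,\dots$. By (T1), the numbers $v_i=z_i-z_{i-1}=x_i-L$, the constant $E$, and $f(x)-L$ all lie in $(0,D)$. In stage $n$ the program measures $E/D$ and all $v_i/D$ by Lemma 4a). The identity $L=KD-E$ gives
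$$\frac{x_i}{D}=K-\frac ED+\frac{v_i}{D},\qquad \frac{f(x)-L}{D}=F\Big(\frac xD\Big)-K+\frac ED .$$
So it can compute an $N$-bit number $s\in[0,1)$ within $O(N2^{-N})$ of $(f(x)-L)/D$. It adds $sD$ to a copy $y$ of $z_0$ by Lemma 4b), and outputs
$$L+y-z_0=f(x)+O(N2^{-N}).$$
The constant does not depend on the copy. With $N=n+2\lceil\log_2(n+1)\rceil+C_0$ for a suitable $C_0$, the error is at most $2^{-n-1}$.

All registers stay within $3d\gamma+20D\le\rho/8$ of each other, so Lemma 2 applies. The number of registers does not depend on $f$, and hence neither does $\eta$. The polynomial time bound follows from Lemmas 3 and 4.

b) Slow down the whole network by a factor $\lambda$. This replaces the pulse at a synapse with delay $\Delta$ by $\varepsilon^\pm((t+\Delta)/\lambda-\Delta)$, and $\Theta(t)$ by $\Theta(t/\lambda)$. For $\lambda$ close to 1 the result is a copy within the given tolerance. Its output intervals on input $\lambda x$ are $\lambda$ times those of the original network on $x$. Hence $f(\lambda x)=\lambda f(x)$ for such $\lambda$ whenever $x,\lambda x\in X$. Since $X$ is convex, $f$ is homogeneous.

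Next choose a copy in which every weighted and delayed response function is piecewise linear, with rational breakpoints and values. Let each threshold function equal $\infty$ up to a rational time and 1 afterwards. This copy is $\Lambda$-regular for some $\Lambda$, and on rational input it can be simulated exactly, event by event.

Up to time $T$ there are $O(T)$ spikes, and only boundedly many affect a neuron at any moment. Each new firing time is the end of a refractory period or the solution of a linear equation. It is therefore an affine function of earlier firing times, with coefficients from a fixed finite set of rationals. The common denominator grows by a bounded factor per spike. So the simulation takes time polynomial in $T$ and the length of $x$, and running it up to $s_{2n}$ yields $f(x)$ within $2^{-n}$. ∎

### 2.4 Computation in the Presence of Jitter

Jitter $\delta$ makes two inputs indistinguishable if their spike times differ by at most $\delta$. For a nonconstant $f$, an error of order $\delta$ is therefore unavoidable even with perfect components. Distorted components come within a polylogarithmic factor of this limit.

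**Theorem 2** *Let $\gamma$, $X$ and $f$ be as in Theorem 1. Assume that $f$ is homogeneous and is computed by an algorithm that runs in polynomial time and linear space. Then for every $\Lambda$ there are an SNN and constants $\eta,C>0$ with the following property. For all $n\ge1$, in every $\Lambda$-regular $\eta$-copy with jitter*
$$\delta\le\frac{2^{-n}}{Cn^{C}},$$
*the $n$-th output interval is completed by time $Cn^C$ and differs from $f(x)$ by at most $2^{-n}$.*

**Proof:** Use the program from Theorem 1a). During its first $n$ stages the stacks have height at most $C_1n$, where $C_1$ depends on $f$ and $\Lambda$. Replace each stack by $r$ stacks that are used in cyclic order. Their heights are at most $C_1n/r+1$. Choose $r$ so large that $\kappa^{2C_1/r}\ge\frac12$.

The conditions on the blur in Lemmas 3 and 4 then hold for all $\beta\le2^{-n}/(C_2n^2)$, with a constant $C_2\ge2$. With such a blur, the first $n$ stages take at most $T=O(n^{C_3})$ instructions, and the last output has error at most $2^{-n-1}+\beta\le2^{-n}$. By Lemma 2 the blur during these instructions is $O(T\delta)$, which is small enough if $C$ is large. ∎

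Neither the network nor its tolerance depends on $\delta$. Reading the last output that the theorem guarantees gives error $\delta\log^{O(1)}(1/\delta)$ after time $\log^{O(1)}(1/\delta)$.

**Remark:** Let $g:[0,1]^{d-1}\to[0,1]$ be computed by a feedforward net with rational weights and logistic or linear saturated gates. Then $g$ is Lipschitz and computable in polynomial time and linear space. Theorem 2 applies to $f(1,\,1+\gamma\xi_1,\dots,1+\gamma\xi_{d-1})=1+\gamma g(\xi)$. This is the simulation of sigmoidal nets stated in the abstract.

### 2.5 Separation from the First Two Generations

Consider a clocked recurrent net with states $y(t)\in[0,1]^s$, initial state 0, and
$$y_i(t+1)=\sigma_i\Big(\sum_jw_{ij}y_j(t)+v_i\,u(t)+b_i\Big).$$
Each unit is either a threshold gate or has a continuous nondecreasing activation function $\sigma_i:\mathbf R\to[0,1]$. An *$\eta$-copy* keeps all weights. It moves the thresholds of threshold gates by at most $\eta$, and replaces each other $\sigma_i$ by a smooth function into $[0,1]$, with positive derivative, that differs from it by at most $\eta$.

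We give this net generous conventions for input and output. As for the SNN, all inputs share one line. At each step $u(t)$ is one of $x_1,\dots,x_d$ or one of finitely many exact reference constants. Which one is presented may depend arbitrarily on $t$ and on the states so far. The output may be *any* function of the entire infinite sequence of states. These rules must be the same for all copies.

**Theorem 3** *Let $f$ be continuous on a box $X$. If for some $\eta>0$ every $\eta$-copy of such a net has output $f(x)$ for every $x\in X$, then $f$ is constant.*

**Proof:** We use a rounding argument related to those in [2] and [13]. Coordinates that are constant on $X$ are treated as reference constants. Let $G=\{0,\frac1J,\dots,1\}$ with $1/J<\eta/4$.

When the state lies in $G^s$, the argument of $\sigma_i$ is one of finitely many affine functions of $x$. Call this set of functions $\mathcal P_i$. Outside finitely many hyperplanes, distinct members of each $\mathcal P_i$ have distinct values. Fix such an $x$.

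For each continuous $\sigma_i$ choose a nondecreasing rounding map from $[0,1]$ to $G$, with error at most $1/J$, whose jumps avoid the values $\sigma_i(p(x))$, $p\in\mathcal P_i$. Make it continuous by changing it very close to its jumps, and compose it with $\sigma_i$. For small $r>0$, the closed $r$-neighbourhoods of the points $p(x)$ are disjoint, and on each of them the composition is constant with a value in $G$. After decreasing $r$, we can also move the thresholds of the threshold gates out of the corresponding neighbourhoods.

Choose $\nu\in(0,\eta/4)$ with $\nu\sum_j|w_{ij}|\le r/2$ for all $i$. Approximate each composition within $\nu$ by a smooth function $\tilde\sigma_i$ into $[0,1]$ with positive derivative. This defines a copy $\mathcal C$. By induction, its states on input $x$ stay within $\nu$ of $G^s$. The argument of unit $i$ always has the form $p(x)+e$ with $p\in\mathcal P_i$ and $|e|\le r/2$.

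Now let $x'$ be sufficiently close to $x$. There are smooth maps $\phi_i$, uniformly close to the identity and with positive derivative, such that
$$\phi_i(p(x')+e)=p(x)+e\qquad\text{for all }p\in\mathcal P_i,\ |e|\le r/2 .$$
Replacing $\tilde\sigma_i$ by $\tilde\sigma_i\circ\phi_i$ gives another $\eta$-copy $\mathcal C'$. The threshold gates need no change, since we may assume $|p(x')-p(x)|<r/2$.

By induction, $\mathcal C'$ on input $x'$ passes through exactly the same states as $\mathcal C$ on input $x$. Hence $f(x')=f(x)$. So $f$ is locally constant outside finitely many hyperplanes, and by continuity it is constant. ∎

The two proofs locate the difference between the generations. A small distortion of an activation function can cancel a small change of an amplitude. No admissible distortion of a relay can change the interval between two spikes that pass through it.

Theorem 3 uses distortions of the *shape* of activation functions. It makes no claim about errors in the weights alone, or about nets in continuous time. Theorems 1a) and 2 use that the distortions are constant in time, that postsynaptic potentials have finite duration, and that they rise continuously. In particular they do not cover the rectangular pulses of type A in [12]. The tolerance given by our construction is very small and its delays are very long. We do not know whether the same accuracy can be reached at the levels of mismatch found in present hardware.

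## References

[1] O. Bournez, D. S. Graça, and E. Hainry, "Computation with perturbed dynamical systems", *J. of Computer and System Sciences*, vol. 79, pp 714–724, 2013.

[2] M. Casey, "The dynamics of discrete-time computation, with application to recurrent neural networks and finite state machine extraction", *Neural Computation*, vol. 8, pp 1135–1178, 1996.

[3] J. Cotler, and S. Rezchikov, "Computational dynamical systems", arXiv:2409.12179, 2024.

[4] I. Daubechies, R. A. DeVore, C. S. Güntürk, and V. A. Vaishampayan, "A/D conversion with imperfect quantizers", *IEEE Trans. on Information Theory*, vol. 52, pp 874–885, 2006.

[5] I. Daubechies, C. S. Güntürk, Y. Wang, and Ö. Yılmaz, "The golden ratio encoder", *IEEE Trans. on Information Theory*, vol. 56, pp 5097–5110, 2010.

[6] K. Ko, *Complexity Theory of Real Functions*, Birkhäuser, Boston, 1991.

[7] X. Lagorce, and R. Benosman, "STICK: Spike time interval computational kernel, a framework for general purpose computation using neurons, precise timing, delays, and synchrony", *Neural Computation*, vol. 27, pp 2261–2317, 2015.

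[8] A. A. Lazar, and L. T. Tóth, "Perfect recovery and sensitivity analysis of time encoded bandlimited signals", *IEEE Trans. on Circuits and Systems I*, vol. 51, pp 2060–2073, 2004.

[9] H.-S. Lee, D. A. Hodges, and P. R. Gray, "A self-calibrating 15 bit CMOS A/D converter", *IEEE J. of Solid-State Circuits*, vol. 19, pp 813–819, 1984.

[10] W. Maass, "Lower bounds for the computational power of networks of spiking neurons", *Neural Computation*, vol. 8, pp 1–40, 1996.

[11] W. Maass, "Fast sigmoidal networks via spiking neurons", *Neural Computation*, vol. 9, pp 279–304, 1997.

[12] W. Maass, "Networks of spiking neurons: the third generation of neural network models", *Neural Networks*, vol. 10, pp 1659–1671, 1997.

[13] W. Maass, and P. Orponen, "On the effect of analog noise in discrete-time analog computations", *Neural Computation*, vol. 10, pp 1071–1095, 1998.

[14] T. Pfeil et al., "Six networks on a universal neuromorphic computing substrate", *Frontiers in Neuroscience*, vol. 7, article 11, 2013.

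[15] R. J. van de Plassche, "Dynamic element matching for high-accuracy monolithic D/A converters", *IEEE J. of Solid-State Circuits*, vol. 11, pp 795–800, 1976.

[16] H. T. Siegelmann, and E. D. Sontag, "On the computational power of neural nets", *J. of Computer and System Sciences*, vol. 50, pp 132–150, 1995.
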